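# Two-Point Bounds for the Minimax Gap of Extended Real-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the finite minimax inequality for extended real-valued quasiconvex–quasiconcave functions. With no topological assumption, we show that if it holds for pairs of points up to an error $\delta$, then it holds in dimension $n$ up to the error $n\delta$. The factor $n$ is optimal when the second variable ranges over a set with abstract, totally ordered segments. For ordinary segments and upper semicontinuity along them, the optimal factor is $\lceil\log_2(n+1)\rceil$. For the sum of an extended biaffine function and a continuous real convex–concave function on a product of polytopes, the full duality gap is at most $2\delta$ in every dimension, and the factor $2$ is optimal.

**Keywords** Minimax theorems · Improper convex functions · Quasiconvexity · Duality gap

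**Mathematics Subject Classification** 49J35 · 49K35 · 52A01 · 52A35

## 1 Introduction

Syga [1] characterized the minimax equality for extended real-valued functions $a(x,y)$ by a condition on minorants of two sections $a(\cdot,y_1)$ and $a(\cdot,y_2)$. Her theorems need no topology. The proof of sufficiency applies Jensen's inequality to $a(x,\cdot)$ under the convention $+\infty+(-\infty)=+\infty$. This requirement is stronger than convexity of the hypograph, which is the sense in which the function in Example 7.1 of [1] is concave. With the weaker meaning of concavity, the condition is no longer sufficient (Example 3.1 below). In the present paper, we ask how much two-point conditions can still prove.

Reduction to two points is a classical way to obtain the theorems of von Neumann [2] and Sion [3]; see Terkelsen [4], Komiya [5], Kindler and Trost [6], and the survey [7]. These arguments use semicontinuity and compactness to replace two strategies by one on an entire level set. The theorems without semicontinuity in [8–10] concern real-valued functions, and rely on convexity, or on its generalizations, together with boundedness assumptions. The work closest to ours in method is that of Greco and Horvath [11], who derive minimax equalities by cutting convex sets with hyperplanes and pasting the pieces.

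We prove that, for quasiconvex–quasiconcave functions on convex sets, the finite minimax inequality (1) holds for all finite sets if and only if it holds for pairs. No semicontinuity, properness or boundedness is assumed. We also determine how an error $\delta$ on pairs can grow in three settings.

- With abstract segments in the second variable, the error in dimension $n$ is at most $n\delta$ (Theorem 5.1).
- With ordinary segments and upper semicontinuity along them, it is at most $\lceil\log_2(n+1)\rceil\delta$ (Theorem 5.2).
- For an extended biaffine function plus a continuous real convex–concave one, on polytopes, the full duality gap is at most $2\delta$ (Theorem 7.1).

In each setting, we construct examples showing that the factor cannot be lowered. Theorem 5.2 is the classical induction, arranged as a binary tree. As far as we know, Theorems 5.1 and 7.1 and the three lower bounds are new.

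## 2 Preliminaries

Let $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$. Throughout, $X$ is a nonempty convex subset of a real vector space. For $f:X\to\overline{\mathbb R}$, we write $[f<\alpha]:=\{x\in X:f(x)<\alpha\}$, and similarly for other relations.

The function $f$ is *quasiconvex* if all sets $[f<\alpha]$ are convex. It is *convex* if its epigraph is convex, and *concave* if $-f$ is convex. A concave function $g$ satisfies

$$
g((1-t)u+tv)\ge(1-t)g(u)+tg(v)\quad\text{if } 0<t<1 \text{ and } g(u),g(v)>-\infty. \tag{J}
$$

For the second variable, we use an order analogue of the interval spaces of Stachó [12].

**Definition 2.1** A *chain space* is a nonempty set $Y$ in which any two points $y_1,y_2$ are assigned a subset $[y_1,y_2]=[y_2,y_1]\subset Y$ containing them, together with a total order on this subset. These subsets are called *chains*. A function $g:Y\to\overline{\mathbb R}$ is *quasiconcave* if $g(v)\ge\min\{g(u),g(w)\}$ whenever $u\le v\le w$ in some chain. For $G\subset Y$, the set $\operatorname{co}G$ is the smallest subset of $Y$ that contains $G$ and the chain of any two of its points.

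A convex set is always regarded as a chain space with its ordinary segments. Quasiconcavity and $\operatorname{co}G$ then have their usual meaning.

We call $a:X\times Y\to\overline{\mathbb R}$ *quasiconvex–quasiconcave* if every $a(\cdot,y)$ is quasiconvex and every $a(x,\cdot)$ is quasiconcave. For nonempty finite sets $F\subset X$ and $G\subset Y$, put

$$
U(F,G):=\inf_{x\in\operatorname{co}F}\max_{y\in G}a(x,y),\qquad
L(F,G):=\sup_{y\in\operatorname{co}G}\min_{x\in F}a(x,y).
$$

The *finite minimax inequality* is

$$
U(F,G)\le L(F,G). \tag{1}
$$

It is a consequence of the minimax equality on $\operatorname{co}F\times\operatorname{co}G$.

We use the following form of Helly's theorem: finitely many pairwise intersecting order-convex subsets $I_i$ of a totally ordered set have a common point. Indeed, if $p_{ij}=p_{ji}\in I_i\cap I_j$, then $\max_i\min_jp_{ij}$ belongs to all of them.

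## 3 Two-Point Property

**Definition 3.1** Let $0\le\delta<+\infty$. A function $a:X\times Y\to\overline{\mathbb R}$ has the *two-point property with defect* $\delta$ iff, for all $x_1,x_2\in X$ and $y_1,y_2\in Y$,

$$
\inf_{x\in[x_1,x_2]}\max_{j=1,2}a(x,y_j)\le\sup_{y\in[y_1,y_2]}\min_{i=1,2}a(x_i,y)+\delta. \tag{2}
$$

For convex–concave functions, this is a restriction only when infinite values occur, as the following standard fact shows.

**Proposition 3.1** Let $Y$ be convex, and let $a$ be real-valued and convex–concave. Then (1) holds for all $F,G$. In particular, (2) holds with $\delta=0$.

**Proof** Let $v$ be the value, in mixed strategies, of the matrix game $a|_{F\times G}$. Jensen's inequality, applied to optimal strategies, gives $U(F,G)\le v\le L(F,G)$. ∎

**Example 3.1** On $\mathbb R\times\mathbb R$, let

$$
a(x,y)=\begin{cases}+\infty&\text{if } y\ge0,\ x<1\ \text{ or }\ y<0,\ x>-1,\\ -\infty&\text{otherwise.}\end{cases}
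$$

This function is convex–concave. Given $\alpha\in\mathbb R$, let $\varphi_1(x)$ equal $+\infty$, $\alpha$, $-\infty$ for $x<0$, $x=0$, $x>0$, respectively, and let $\varphi_2(x):=\varphi_1(-x)$. Both functions belong to the class $\Phi$ of [1, Sect. 6], and $\varphi_1\le a(\cdot,1)$, $\varphi_2\le a(\cdot,-1)$.

Under the convention of [1], we have $\frac12\varphi_1+\frac12\varphi_2\ge\alpha$. By Lemma 4.1 of [1], condition (i) of Theorem 7.1 of [1] holds. Nevertheless,

$$
\inf_x\sup_ya(x,y)=+\infty,\qquad \sup_y\inf_xa(x,y)=-\infty.
$$

Thus that theorem requires the stronger meaning of concavity. Here (2) fails for every $\delta$ at the points $x_i=\pm1$, $y_j=\pm1$.

The next example explains why our general results concern (1). The minimax equality itself cannot be tested on sets of smaller dimension.

**Example 3.2** Let $n\ge2$ and $X=Y=K_0=[0,1]^n$. Put

$$
K_j:=\operatorname{co}\{(t,t^2,\dots,t^n):0<t\le1/j\}\quad(j\ge1),\qquad \rho(x):=\max\{j:x\in K_j\}.
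$$

Along this curve, a nonconstant affine function has a fixed strict sign for small $t>0$. Hence $\rho$ is finite, and bounded on every hyperplane section of $X$.

Let $a(x,y)=+\infty$ if $\rho(y)\ge\rho(x)$, and $a(x,y)=-\infty$ otherwise. Then $a$ is convex–concave. The minimax equality holds on every nonempty product $S\times T$ in which $S$ or $T$ lies in a hyperplane, because $\rho$ attains its maximum on that set. In particular, (2) holds with $\delta=0$. On $X\times Y$, however, $\inf\sup a=+\infty$ and $\sup\inf a=-\infty$.

## 4 Auxiliary Lemmas

In this section, $Y$ is a chain space, and $a$ is quasiconvex–quasiconcave and has the two-point property with defect $\delta$. For $K\subset X$, define

$$
\lambda(K):=\inf_{E\subset K\text{ finite}}\ \sup_{y\in Y}\ \min_{x\in E}a(x,y),
$$

where $\min\emptyset=+\infty$. A lower bound on $\lambda(K)$ provides a good strategy for each finite subset of $K$, but not necessarily one for the whole of $K$.

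The first lemma is a pasting step in the spirit of [11]. It joins a closed half of $K$, where only such finite information is available, to the complementary open half.

**Lemma 4.1** Let $K\subset X$ be convex, $h$ a real affine function, $y_1\in Y$ and $\beta\in\mathbb R$. Suppose that

$$
a(\cdot,y_1)\ge\beta\ \text{ on }K\cap[h>0],\qquad \lambda(K\cap[h\le0])\ge\beta.
$$

Then $\lambda(K)\ge\beta-\delta$.

**Proof** Fix a nonempty finite set $E\subset K$ and real numbers $\gamma<\beta$ and $\gamma'<\gamma-\delta$. Put $E_-:=E\cap[h\le0]$ and $E_+:=E\cap[h>0]$. For $x\in E_-$ and $x'\in E_+$, let $z(x,x')$ be the zero of $h$ on $[x,x']$.

By assumption, there is $y_0\in Y$ such that $a(\cdot,y_0)\ge\gamma$ on $E_-$ and at all the points $z(x,x')$. The sets

$$
I(x):=\{y\in[y_0,y_1]:a(x,y)>\gamma'\},\qquad x\in E,
$$

are order-convex. We show that $I(x)\cap I(x')\neq\emptyset$ for all $x,x'\in E$.

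If both points lie in $E_-$, the intersection contains $y_0$. If both lie in $E_+$, it contains $y_1$. Let now $x\in E_-$, $x'\in E_+$ and $z:=z(x,x')$. There are two cases.

1. $a(x',y_0)\ge\gamma$. Then the intersection contains $y_0$.
2. $a(x',y_0)<\gamma$. The convex set $[a(\cdot,y_0)<\gamma]$ contains $x'$ but not $z$, so it does not meet $[x,z]$. On $]z,x']$ we have $h>0$, and therefore $a(\cdot,y_1)\ge\beta$. Thus $\max\{a(\cdot,y_0),a(\cdot,y_1)\}\ge\gamma$ on $[x,x']$, and (2) gives a point of $I(x)\cap I(x')$.

Consequently, all the sets $I(x)$, $x\in E$, have a common point. Since $E$ is arbitrary and $\gamma'$ can be taken arbitrarily close to $\beta-\delta$, the lemma follows. ∎

The second lemma is a standard form of separation for several convex sets. We will apply it repeatedly on affine subspaces of decreasing dimension, as is done in lexicographic separation [13] and facial reduction [14].

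**Lemma 4.2** Let $B_1,\dots,B_m\subset\mathbb R^d$ be nonempty convex sets with empty intersection. There exist $r\in\{1,\dots,d\}$, indices $j_0,\dots,j_r$ and affine functions $h_0,\dots,h_r$ such that

$$
h_i\le0\ \text{ on }B_{j_i},\qquad h_0+\dots+h_r=0,
$$

and the common zero set of the $h_i$ has dimension at most $d-r$.

**Proof** Separate $B_1\times\dots\times B_m$ from the diagonal of $(\mathbb R^d)^m$. This gives linear functionals $\nu_j$, not all zero, with

$$
\sum_j\nu_j=0,\qquad \sum_js_j\le0,\qquad\text{where } s_j:=\sup_{B_j}\nu_j\in\mathbb R.
$$

Discard the indices with $\nu_j=0$. The polytope

$$
\Big\{c\ge0:\ \sum_jc_j=1,\ \sum_jc_j\nu_j=0\Big\}
$$

contains the uniform vector, so it has a vertex $c$ with $\kappa:=-\sum_jc_js_j\ge0$.

Let $j_0,\dots,j_r$ be the indices with $c_j>0$. As $c$ is a vertex, the corresponding functionals are affinely independent. They are nonzero and their affine hull contains $0$. Hence $r\ge1$, and they span a space of dimension $r$. The functions

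$$
h_i:=c_{j_i}(\nu_{j_i}-s_{j_i})-\frac{\kappa}{r+1}
$$

have the required properties. ∎

Lemma 4.2 uses $r+1$ half-spaces to lower the dimension by $r$. The third lemma shows that only $r$ of them require an application of Lemma 4.1. This is needed for the sharp constant.

**Lemma 4.3** Let $K\subset X$ be convex, and let $h_0,\dots,h_r$ be affine functions with sum zero. Put

$$
M:=K\cap\bigcap_j[h_j=0],\qquad K_i:=K\cap\bigcap_{j\ne i}[h_j\le0].
$$

Then $\max_i\lambda(K_i)\ge\lambda(M)$.

**Proof** Suppose that $\lambda(K_i)<\gamma<\lambda(M)$ for all $i$. Then there are nonempty finite sets $E_i\subset K_i$ such that, for every $y\in Y$, the convex set $[a(\cdot,y)<\gamma]$ meets every $E_i$.

Take any points $x_i\in E_i$, $i=0,\dots,r$. The matrix $A=(h_j(x_i))_{i,j}$ has nonpositive off-diagonal entries and zero row sums. For small $\varepsilon>0$, the matrix $\mathrm{Id}-\varepsilon A$ is therefore stochastic. A stationary probability vector $p$ of this matrix satisfies $pA=0$, which means that $\sum_ip_ix_i\in M$.

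Choose one such point for each element of $E_0\times\dots\times E_r$. We obtain a finite subset of $M$ that meets $[a(\cdot,y)<\gamma]$ for every $y$. Hence $\lambda(M)\le\gamma$, a contradiction. ∎

## 5 Main Results

**Theorem 5.1** Let $X$ be a convex set and $Y$ a chain space. Let $a:X\times Y\to\overline{\mathbb R}$ be such that

- $a$ is quasiconvex–quasiconcave,
- $a$ has the two-point property with defect $\delta$.

Then, for all nonempty finite sets $F\subset X$ and $G\subset Y$ with $\dim\operatorname{co}F\le n$,

$$
U(F,G)\le L(F,G)+n\delta.
$$

**Proof** We may replace $Y$ by $\operatorname{co}G$. Fix a real number $\beta<U(F,G)$. We prove, by induction on $d$, that

$$
\lambda(K)\ge\beta-d\delta \tag{3}
$$

for every convex set $K\subset\operatorname{co}F$ of dimension at most $d$.

The convex sets $B_y:=K\cap[a(\cdot,y)<\beta]$, $y\in G$, have empty intersection. If one of them is empty, then $\lambda(K)\ge\beta$. This always happens when $K$ has at most one point, which settles the case $d=0$.

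Otherwise, apply Lemma 4.2 in the affine hull of $K$. We get affine functions $h_0,\dots,h_r$ with sum zero, where $1\le r\le d$, and points $y_0,\dots,y_r\in G$ such that

$$
a(\cdot,y_j)\ge\beta\quad\text{on }K\cap[h_j>0]. \tag{4}
$$

The set $M$ of Lemma 4.3 has dimension at most $d-r$. By the induction hypothesis and Lemma 4.3, there is an index $i$ with

$$
\lambda(K_i)\ge\lambda(M)\ge\beta-(d-r)\delta.
$$

Now remove the $r$ constraints $h_j\le0$, $j\ne i$, one at a time. By (4) and Lemma 4.1, each removal lowers the bound by $\delta$. After the last removal we obtain (3).

Taking $K=\operatorname{co}F$ gives $L(F,G)\ge\beta-n\delta$. It remains to let $\beta$ increase to $U(F,G)$. ∎

**Corollary 5.1** Let $X,Y$ be convex sets, and let $a:X\times Y\to\overline{\mathbb R}$ be quasiconvex–quasiconcave. The following conditions are equivalent:

(i) inequality (1) holds whenever $F$ and $G$ have at most two points each;

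(ii) inequality (1) holds for all nonempty finite sets $F,G$.

**Proof** Apply Theorem 5.1 with $\delta=0$. ∎

**Remark 5.1** Suppose that (1) fails for two pairs, and take $L(F,G)<\gamma<U(F,G)$. Each row of the matrix $a|_{F\times G}$ has an entry above $\gamma$, and each column has an entry below $\gamma$. This is the checkerboard pattern of Example 7.1 of [1]. By Corollary 5.1, every failure of (1), in any dimension, forces a failure with this pattern on a product of two segments.

Under upper semicontinuity, the induction of [4, 5] is available, and it gives a much smaller factor.

**Theorem 5.2** In addition to the assumptions of Theorem 5.1, let $Y$ be convex, and let every $a(x,\cdot)$ be upper semicontinuous on every segment of $Y$. Then

$$
U(F,G)\le L(F,G)+\lceil\log_2(n+1)\rceil\,\delta.
$$

**Proof** We first prove the following claim. Let $K\subset X$ be convex, let $H\subset Y$ satisfy $1\le|H|\le2^k$, and suppose that $\max_{y\in H}a(\cdot,y)\ge\beta$ on $K$, where $\beta\in\mathbb R$. Then $a(\cdot,y)\ge\beta-k\delta$ on $K$ for some $y\in\operatorname{co}H$.

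The case $k=0$ is trivial. For $k=1$, the sets

$$
\{y\in\operatorname{co}H:a(x,y)\ge\beta-\delta\},\qquad x\in K,
$$

are compact intervals. They intersect pairwise, because the supremum in (2) is attained. Hence they have a common point.

For $k\ge2$, write $H=H_1\cup H_2$ with $1\le|H_i|\le2^{k-1}$, and put $\beta':=\beta-(k-1)\delta$. Apply the induction hypothesis to $H_1$ and the convex set

$$
K':=\{x\in K:\max_{y\in H_2}a(x,y)<\beta\}.
$$

This gives $y_1\in\operatorname{co}H_1$ with $a(\cdot,y_1)\ge\beta'$ on $K'$. The convex set $K'':=K\cap[a(\cdot,y_1)<\beta']$ is disjoint from $K'$. So the induction hypothesis also gives $y_2\in\operatorname{co}H_2$ with $a(\cdot,y_2)\ge\beta'$ on $K''$. The case $k=1$, applied to $\{y_1,y_2\}$ and $\beta'$, completes the proof of the claim.

Let now $\beta<U(F,G)$. By Helly's theorem, there is $H\subset G$ with $|H|\le n+1$ and $\max_{y\in H}a(\cdot,y)\ge\beta$ on $\operatorname{co}F$. The claim gives the conclusion. ∎

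## 6 Lower Bounds

In this section, we show that both factors of Sect. 5 are attained. Let $\Delta_n$ be the simplex in $\mathbb R^{n+1}$ whose vertices are the unit vectors $e_0,\dots,e_n$. Subscripts on $x$ and $y$ now denote coordinates. Put

$$
i(x):=\min\{k:x_k>0\}.
$$

Any two points of $\Delta_n$ can be named $x,x'$ in such a way that $k:=i(x)\le i(x')$ and $x'_k\le x_k$. Then

$$
i(z)=k\quad\text{and}\quad z_k\le x_k\qquad\text{for all }z\in[x,x'[. \tag{5}
$$

**Theorem 6.1** For every $n\ge1$, there exist a chain space $Y$, a function $a$ on $\Delta_n\times Y$ satisfying the assumptions of Theorem 5.1 with $\delta=1$, and finite sets $F,G$ such that

$$
U(F,G)=0,\qquad L(F,G)=-n.
$$

**Proof** Let $Y$ consist of the vectors $y\in([0,1]\cup\{+\infty\})^{n+1}$ for which there is an index $d=d(y)$ with

$$
y_j>0\ \ (j<d),\qquad y_d=0,\qquad y_j=+\infty\ \ (j>d).
$$

For $k=i(x)$, define

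$$
a(x,y):=\begin{cases}-|\{j<k:y_j<+\infty\}|&\text{if }x_k\ge y_k,\\ -\infty&\text{otherwise.}\end{cases}
$$

By (5), every $a(\cdot,y)$ is quasiconvex.

*Chains.* If $d(y)=d(y')$, put $[y,y']:=\{y,y'\}$, in either order. If $k:=d(y)<d(y')$, let $v^s\in Y$ be obtained from $y'$ by replacing its $k$th coordinate with $s$, where $0<s\le1$ and $s<y'_k$. The chain $[y,y']$ consists of $y'$, then the points $v^s$ in order of decreasing $s$, and finally $y$.

If $i(x)\le k$, then $a(x,\cdot)$ is nondecreasing along this chain, except possibly at its last point. If $i(x)>k$, it is nonincreasing along the whole chain, since $a(x,y)=-\infty$. Thus every $a(x,\cdot)$ is quasiconcave.

*The two-point property.* Take $x,x'$ as in (5), and any $y,y'\in Y$. Denote by $u$ the left-hand side of (2) for these points. We may assume that $u>-\infty$.

If $i(x')=k$, then $a(x',\cdot)\le a(x,\cdot)$. The supremum in (2) is then at least $\max\{a(x',y),a(x',y')\}$, which is at least $u$.

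Let $i(x')>k$. The points $z\in[x,x'[$ have $i(z)=k$, and $z_k$ can be arbitrarily small. As $u>-\infty$, one of the two strategies has $k$th coordinate zero, say $d(y)=k$. Then $a(x',y)=-\infty$, so $a(x',y')\ge u$. In particular, $d(y')\ge i(x')>k$. For sufficiently small $s$, we have

$$
a(x,v^s)=-|\{j<k:y'_j<+\infty\}|\ge a(x',y'),\qquad a(x',v^s)\ge a(x',y')-1.
$$

Hence (2) holds with $\delta=1$.

*The gap.* Let $F=\{e_0,\dots,e_n\}$ and $G=\{g^0,\dots,g^n\}$, where $g^k$ has $k$th coordinate $0$ and all other coordinates $+\infty$. Since $a\le0$ and $a(x,g^{i(x)})=0$, we have $U(F,G)=0$.

If $a(\cdot,y)$ is finite on $F$, then all coordinates of $y$ are finite, and so $a(e_n,y)=-n$. Hence $L(F,G)\le-n$. Theorem 5.1 gives equality. ∎

**Theorem 6.2** For every $n\ge1$, there exist a function $a$ on $\Delta_n\times\Delta_n$ satisfying the assumptions of Theorem 5.2 with $\delta=1$, and finite sets $F,G$ such that

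$$
U(F,G)=0,\qquad L(F,G)=-\lceil\log_2(n+1)\rceil.
$$

**Proof** Put $a(x,y):=\lfloor\log_2y_{i(x)}\rfloor$, with the value $-\infty$ when $y_{i(x)}=0$. By (5), this function is quasiconvex in $x$. Its upper level sets in $y$ are closed and convex.

For all $x,y,y'\in\Delta_n$, we have

$$
a\big(x,\tfrac12(y+y')\big)\ge\max\{a(x,y),a(x,y')\}-1,
$$

which gives (2) with $\delta=1$.

Take $F=G=\{e_0,\dots,e_n\}$. Then $U(F,G)=0$. The largest value of $\min_ky_k$ on $\Delta_n$ is $1/(n+1)$, so $L(F,G)=\lfloor-\log_2(n+1)\rfloor$. ∎

## 7 Minimax Theorems for Improper Convex–Concave Functions

We call $\varphi:X\to\overline{\mathbb R}$ *extended affine* if it is both convex and concave. The lexicographic functions of Martínez-Legaz and Singer [13], which form the class $\Phi$ in [1, Sect. 6], are of this kind. For such a function, the sets $[\varphi<+\infty]$, $[\varphi>-\infty]$ and $[\varphi=+\infty]$ are convex. On the convex set where it is finite, $\varphi$ agrees with a real affine function.

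A function of two variables is *extended biaffine* if it is extended affine in each variable. The functions in Example 3.1 and in Example 7.1 of [1] are extended biaffine.

For sums of such functions and continuous convex–concave ones, the two-point property controls the full duality gap, with a factor independent of the dimension.

**Theorem 7.1** Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty polytopes, and let $a=\psi+b$, where

- $\psi:X\times Y\to\overline{\mathbb R}$ is extended biaffine,
- $b:X\times Y\to\mathbb R$ is continuous and convex–concave.

If $a$ has the two-point property with defect $\delta$, then

$$
\inf_{x\in X}\sup_{y\in Y}a(x,y)\le\sup_{y\in Y}\inf_{x\in X}a(x,y)+2\delta. \tag{6}
$$

**Proof** The function $a$ is convex–concave. All assumptions are preserved if we exchange the two variables and change the sign of $a$. Define the convex sets

$$
C:=\{x\in X:a(x,\cdot)<+\infty\text{ on }Y\},\qquad D:=\{y\in Y:a(\cdot,y)>-\infty\text{ on }X\}.
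$$

Since $\psi$ is extended biaffine, it suffices to test these two conditions at the vertices of $Y$ and of $X$, respectively.

*Step 1. If $P\subset X$ is a nonempty polytope disjoint from $C$, then there is $v\in Y$ with $a(\cdot,v)=+\infty$ on $P$.*

Let $F$ and $G$ be the vertex sets of $P$ and $Y$. Then $U(F,G)=+\infty$, so $L(F,G)=+\infty$ by Theorem 5.1. The finite values of $a$ on $F\times Y$ form a bounded set. Hence some $v\in Y$ satisfies $a(\cdot,v)=+\infty$ on $F$, and therefore on $P$.

In particular, if $C=\emptyset$, then $\sup\inf a=+\infty$ and (6) holds. The case $D=\emptyset$ is symmetric. From now on, both sets are nonempty.

*Step 2. There is $\mu\in\mathbb R$ such that*

$$
\sup_{y\in D}\inf_{x\in C}a(x,y)=\inf_{x\in C}\sup_{y\in D}a(x,y)=\mu.
$$

On $C\times D$, the function $\psi$ is real-valued and separately affine, so it is the restriction of a biaffine polynomial. Thus $a|_{C\times D}$ has a continuous convex–concave extension to the compact set $\overline C\times\overline D$. The classical minimax theorem [3] applies to this extension. By uniform continuity, its two values do not change when we return to $C\times D$.

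*Step 3. We have $\sup_Y\inf_Xa\ge\mu-\delta$.*

Fix a real number $\gamma<\mu$, and choose $y_0\in D$ such that $f:=a(\cdot,y_0)$ satisfies $\inf_Cf>\gamma$. It suffices to prove that $\sup_Y\inf_Xa\ge\gamma-\delta$. This is clear if $f\ge\gamma-\delta$ on $X$. So assume that $f(x_0)<\gamma-\delta$ for some $x_0\in X$.

The function $\psi(\cdot,y_0)$ is extended affine and never equals $-\infty$. By (J), the set $K:=[f<+\infty]$ is therefore the convex hull of those vertices of $X$ at which $f$ is finite. The function $f$ is convex and continuous on $K$, and $C\subset K$. Thus the compact convex sets $[f\le\gamma]$ and $\overline C$ are disjoint. Separating them strictly, we obtain a polytope $P\subset K$ that contains $[f\le\gamma]$ and misses $C$.

Take $v$ from Step 1, and put $y_t:=(1-t)y_0+tv$. Then $\max\{a(\cdot,y_0),a(\cdot,v)\}\ge\gamma$ on $X$. For each vertex $x$ of $X$, apply (2) to the pairs $x_0,x$ and $y_0,v$. We get $t(x)\in[0,1]$ with

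$$
\min\{a(x_0,y_{t(x)}),\,a(x,y_{t(x)})\}>f(x_0).
$$

Necessarily $t(x)>0$. Let $\tau>0$ be the smallest of these finitely many numbers. By concavity, $a(x,y_\tau)>-\infty$ at every vertex $x$. As $\psi(\cdot,y_\tau)$ is concave and $b$ is bounded, there is $c\in\mathbb R$ with $a(\cdot,y_\tau)\ge c$ on $X$.

Let $0<\theta<1$. If $x\in P$, then (J), applied to $y_0$ and $v$, gives $a(x,y_{\theta\tau})=+\infty$. If $x\notin P$, then (J), applied to $y_0$ and $y_\tau$, gives

$$
a(x,y_{\theta\tau})\ge(1-\theta)\gamma+\theta c.
$$

Letting $\theta\to0$, we obtain $\sup_Y\inf_Xa\ge\gamma$. This completes Step 3.

By symmetry, $\inf_X\sup_Ya\le\mu+\delta$, and (6) follows. ∎

**Corollary 7.1** Let $X$, $Y$, $\psi$ and $b$ be as in Theorem 7.1, and let $a=\psi+b$. The following conditions are equivalent:

(i) $a$ has the two-point property with defect $0$;

(ii) the minimax equality holds on $P\times Q$ for all nonempty polytopes $P\subset X$ and $Q\subset Y$.

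**Proof** If (i) holds, apply Theorem 7.1 on $P\times Q$. Conversely, the minimax equality on products of segments implies (2) with $\delta=0$. ∎

By Example 3.2, neither of these two results extends to all convex–concave functions on polytopes. We now show that the factor $2$ cannot be lowered, even in the plane.

**Theorem 7.2** For every $\varepsilon>0$, there is an extended biaffine function $a$ on a product of two rectangles in $\mathbb R^2$ which has the two-point property with defect $1+\varepsilon$, while

$$
\inf_x\sup_ya(x,y)=1,\qquad \sup_y\inf_xa(x,y)=-1.
$$

**Proof** Let $X=Y=[0,1]\times[-1,\varepsilon]$. For $x=(p,s)$ and $y=(q,t)$, put $B(x,y):=pt-sq$ and

$$
a(x,y):=\begin{cases}-\infty&\text{if }B(x,y)<0,\\ s-t&\text{if }B(x,y)=0,\\ +\infty&\text{if }B(x,y)>0.\end{cases}
$$

This function is extended biaffine, and $a(y,x)=-a(x,y)$.

If $p>0$, then $a(x,(0,\varepsilon))=+\infty$. If $p=0$ and $s<0$, then $a(x,(1,\varepsilon))=+\infty$. If $p=0$ and $s\ge0$, then $\sup_ya(x,y)=s+1$. Hence $\inf\sup a=1$ and, by antisymmetry, $\sup\inf a=-1$.

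It remains to verify (2). Let $I\subset X$ and $J\subset Y$ be segments. An extended affine function on a segment attains its extrema at the endpoints. So we must show that

$$
u:=\inf_I\sup_Ja\qquad\text{and}\qquad l:=\sup_J\inf_Ia
$$

satisfy $u\le l+1+\varepsilon$. Suppose that $u>l+1+\varepsilon$.

Let $(x^*,y^*)$ be a saddle point of the bilinear function $B$ on $I\times J$, with $x^*=(p^*,s^*)$ and $y^*=(q^*,t^*)$. Its value is zero, since otherwise $l=+\infty$ or $u=-\infty$. Thus $B(x^*,\cdot)\le0$ on $J$ and $B(\cdot,y^*)\ge0$ on $I$. It follows that $u\le s^*+1$ and $l\ge-1-t^*$, and therefore

$$
l<s^*-\varepsilon\le a(x^*,y^*)\le\varepsilon-t^*<u. \tag{7}
$$

By (7), the function $a(x^*,\cdot)$ is finite at a second point of $J$. Hence $B(x^*,\cdot)$ vanishes on $J$. Likewise, $B(\cdot,y^*)$ vanishes on $I$, and neither segment is a point. If $e$ and $e'$ are direction vectors of $I$ and $J$, then

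$$
B(x^*+\xi e,\,y^*+\eta e')=\kappa\xi\eta,\qquad \kappa:=B(e,e'). \tag{8}
$$

Here $\kappa\ne0$, since otherwise $a=s-t$ on $I\times J$ and $u=l$.

Suppose that $y^*$ is an endpoint of $J$, and let $y'$ be the other endpoint. By (8), there are two cases.

1. $B(x,y')<0$ for some $x\in I$. Then $a(x,\cdot)=-\infty$ on $J\setminus\{y^*\}$. Hence $u\le a(x,y^*)\le\varepsilon-t^*$, contrary to (7).
2. $B(\cdot,y')>0$ on $I\setminus\{x^*\}$. Then $a(x^*,y')\le l<u$. Together with (7), this gives $\sup_Ja(x^*,\cdot)<u$, which is impossible.

So $y^*$ is a relative interior point of $J$. By antisymmetry, $x^*$ is a relative interior point of $I$.

Since $B$ is the determinant, (8) shows that $x^*$ is a multiple of $e'$ and $y^*$ is a multiple of $e$. As $B(x^*,y^*)=0$ and $\kappa\ne0$, one of these two points is the origin. By antisymmetry, we may assume that $y^*=0$.

The segment $J$ lies in the half-plane $q\ge0$ and has the origin in its relative interior, so the first coordinate of $e'$ is zero. Hence $p^*=0$. The same argument for $I$ shows that the first coordinate of $e$ is zero. This gives $\kappa=0$, a contradiction. ∎

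## 8 Conclusions

For extended real-valued quasiconvex–quasiconcave functions on convex sets, the finite minimax inequality is decided by pairs of points, with no topological assumption. The minimax equality is not decided by sets of lower dimension in general. It is decided by pairs, in the sense of Corollary 7.1, for sums of extended biaffine and continuous convex–concave functions on polytopes. In the settings of Theorems 5.1, 5.2 and 7.1, the optimal factors by which a two-point defect can grow are $n$, $\lceil\log_2(n+1)\rceil$ and $2$, respectively.

Two intermediate cases remain undetermined for $n\ge3$. The chains in Theorem 6.1 are not ordinary segments, so for convex $Y$ without semicontinuity we know only that the best factor in Theorem 5.1 lies between $\lceil\log_2(n+1)\rceil$ and $n$. For arbitrary extended real-valued convex–concave functions, it lies between $2$ and $n$. For $n=2$, both factors equal $2$.

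## References

1. Syga, M.: Minimax theorems for extended real-valued abstract convex–concave functions. J. Optim. Theory Appl. 176, 306–318 (2018)
2. von Neumann, J.: Zur Theorie der Gesellschaftsspiele. Math. Ann. 100, 295–320 (1928)
3. Sion, M.: On general minimax theorems. Pac. J. Math. 8, 171–176 (1958)
4. Terkelsen, F.: Some minimax theorems. Math. Scand. 31, 405–413 (1972)
5. Komiya, H.: Elementary proof for Sion's minimax theorem. Kodai Math. J. 11, 5–7 (1988)
6. Kindler, J., Trost, R.: Minimax theorems for interval spaces. Acta Math. Hung. 54, 39–49 (1989)
7. Simons, S.: Minimax theorems and their proofs. In: Du, D.-Z., Pardalos, P.M. (eds.) Minimax and Applications, pp. 1–23. Kluwer Academic, Dordrecht (1995)
8. Perchet, V., Vigeral, G.: A minmax theorem for concave-convex mappings with no regularity assumptions. J. Convex Anal. 22, 537–540 (2015)
9. Ruiz Galán, M.: Minimax inequalities in the absence of topological assumptions. Minimax Theory Appl. 3, 81–90 (2018)
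10. Bachir, M.: Some new minimax theorems for generalized convexity. arXiv:2406.16290 (2024)
11. Greco, G.H., Horvath, C.D.: Minimax equalities by reconstruction of polytopes. J. Convex Anal. 7, 335–351 (2000)
12. Stachó, L.L.: Minimax theorems beyond topological vector spaces. Acta Sci. Math. (Szeged) 42, 157–164 (1980)
13. Martínez-Legaz, J.E., Singer, I.: On Φ-convexity of convex functions. Linear Algebra Appl. 278, 163–181 (1998)
14. Borwein, J.M., Wolkowicz, H.: Facial reduction for a cone-convex programming problem. J. Aust. Math. Soc. Ser. A 30, 369–380 (1981)
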